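# The Exact Gap between ERM and Kernel Based Regularized Schemes for Quantile Regression

Claude

*Autonomous unpublished manuscript*

This paper determines which fast learning rates are attainable by kernel based regularized schemes for quantile regression when the kernel is arbitrary. For a compact class of target functions and $0<\iota<2$, some kernel scheme has the distribution-free rate $m^{-2/(2+\iota)}$ if and only if the $\ell^2$-empirical Kolmogorov widths of the class are $O(N^{-1/\iota})$. The ERM scheme needs only the corresponding bound on covering numbers. Consequently, ERM is polynomially faster than every kernel scheme on spatially inhomogeneous Sobolev balls. This remains true when the output is projected and an oracle selects both the regularization parameter and one of $\exp(m^{o(1)})$ kernels. We also prove a lower bound for every individual distribution with bounded conditional density.

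## 1. Introduction

We compare two ways of learning a conditional quantile. Throughout, $X$ is a compact metric space, $Y=[-1,1]$, and $\tau\in(0,1)$ is fixed. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, with inputs $\mathbf x=(x_i)_{i=1}^m$, is drawn independently from a distribution $\rho$ on $X\times Y$ with marginal $\rho_X$. The target is a function $f_{\tau,\rho}$ whose value at $x$ is a $\tau$-quantile of $\rho(\cdot\mid x)$. With the pinball loss $L_\tau(t)=\max\{\tau t,(\tau-1)t\}$, put

$$\mathcal E_\tau(f)=\int L_\tau(y-f(x))\,d\rho,\qquad \mathcal E_{\mathbf z,\tau}(f)=\frac1m\sum_{i=1}^mL_\tau(y_i-f(x_i)).\tag{1}$$

Let $\mathscr H$ be a nonempty compact subset of $C(X)$, normalized so that $\|f\|_\infty\le1/2$ on $\mathscr H$. The *empirical risk minimization (ERM) scheme* is

$$f_{\mathbf z}=\arg\min_{f\in\mathscr H}\mathcal E_{\mathbf z,\tau}(f).\tag{2}$$

For a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathscr H_K$, the *kernel based regularized scheme* is

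$$f_{\mathbf z,\lambda}=f^K_{\mathbf z,\lambda}=\arg\min_{f\in\mathscr H_K}\left\{\mathcal E_{\mathbf z,\tau}(f)+\lambda\|f\|_K^2\right\}.\tag{3}$$

It is usually followed by the projection $\pi$ of function values onto $[-1,1]$.

Xiang [1] derived learning rates for (2) and argued that the two schemes are essentially different. The ERM output is uniformly bounded and has no approximation error when $f_{\tau,\rho}\in\mathscr H$, and (3) shares neither property. That argument compares upper bounds. It leaves open whether a well designed kernel can always do as well as ERM. The literature on (3), from [2–5] to the recent papers [6, 7], gives sufficient conditions for good rates. To settle the question one needs a lower bound for all kernels at once.

For the least squares loss such a bound is classical. Kernel ridge regression with a fixed parameter is linear in the responses. Linear estimators are governed by Kolmogorov widths and are suboptimal for inhomogeneous smoothness [8–10]. Comparisons of neural networks with kernel methods, such as [11], rest on this fact.

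Scheme (3) is not linear, so that theory does not apply. Arias-Castro and Donoho [12] proved a lower bound for one related nonlinear method, the running median. The known bounds for arbitrary kernels and losses count dimensions, since the output lies in the span of $m$ functions [13, 14]. On the Sobolev balls considered below they give less than $1/m$, and they do not cover the projection. In fact the projected scheme (3) can succeed where every linear estimator fails (Example 11).

We give a necessary and sufficient condition on $\mathscr H$ for some kernel scheme to attain a given rate faster than $m^{-1/2}$. The condition is obtained from the capacity assumption of [1] by replacing covering numbers with widths. To our knowledge neither direction of this equivalence was known.

## 2. Noise Condition and Main Results

Write $\nu=\tau(1-\tau)$. For a probability measure $\mu$ on $X$, let $\|\cdot\|_\mu$ and $\operatorname{dist}_\mu$ be the norm and the distance of $L^2_\mu$. The empirical measure of $\mathbf x\in X^k$ is denoted by $\mu_{\mathbf x}$. We use the noise condition of Steinwart and Christmann [4] with $p=\infty$ and $q=2$.

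**Definition 1.** Fix $0<b\le2$ and $0<s_0\le\nu/2$. Let $\mathcal P(\mathscr H)$ be the set of distributions $\rho$ on $X\times Y$ such that $f_{\tau,\rho}\in\mathscr H$ and, for almost every $x$, with $t=f_{\tau,\rho}(x)$,

$$\rho((t-s,t)\mid x)\ge bs,\qquad \rho((t,t+s)\mid x)\ge bs,\qquad 0\le s\le s_0.\tag{4}$$

As in [1], the marginal is unrestricted. By [4] (see also [1, Proposition 8]), every such $\rho$ satisfies

$$\|f-f_{\tau,\rho}\|_{\rho_X}^2\le\frac4{bs_0}\left(\mathcal E_\tau(f)-\mathcal E_\tau(f_{\tau,\rho})\right),\qquad f:X\to[-1,1].\tag{5}$$

For $f\in\mathscr H$, let $\rho_{\mu,f}$ be the law of $(x,f(x)+\xi)$, where $x\sim\mu$ and $\xi$ is independent of $x$ and uniform on $[-\tau/2,(1-\tau)/2]$. This law belongs to $\mathcal P(\mathscr H)$.

**Definition 2.** The Kolmogorov widths of $\mathscr H$ in $L^2_\mu$ and its *$\ell^2$-empirical widths* are

$$d_N(\mathscr H,\mu)=\inf_{\dim V\le N}\ \sup_{f\in\mathscr H}\operatorname{dist}_\mu(f,V),\qquad w_N(\mathscr H)=\sup_{k\in\mathbb N}\ \sup_{\mathbf x\in X^k}d_N(\mathscr H,\mu_{\mathbf x}),\tag{6}$$

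where $V$ runs over linear subspaces. The *$\ell^2$-empirical covering number* $\mathcal N_2(\mathscr H,\varepsilon)$ is the supremum over the same $k$ and $\mathbf x$ of the least number of $\varepsilon$-balls of $L^2_{\mu_{\mathbf x}}$ that cover $\mathscr H$.

Rational weights are dense, so $w_N$ is also the supremum of $d_N$ over all finitely supported $\mu$. These widths are close relatives of Pietsch's Weyl numbers [15].

Integrating the tail bound in [1, Theorem 4] shows that the capacity condition

$$\log\mathcal N_2(\mathscr H,\varepsilon)\le a\varepsilon^{-\iota},\qquad\forall\varepsilon>0,\tag{7}$$

with $0<\iota<2$, implies

$$\sup_{\rho\in\mathcal P(\mathscr H)}\mathbb E\|f_{\mathbf z}-f_{\tau,\rho}\|^2_{\rho_X}=O\left(m^{-2/(2+\iota)}\right).\tag{8}$$

We call the exponent $2/(2+\iota)$ the *power index*. Our main result says exactly when a kernel scheme attains it. Rules that select kernels are assumed to be measurable.

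**Theorem 3.** *Let $0<\iota<2$. The following statements are equivalent.*

*(a) $w_N(\mathscr H)=O(N^{-1/\iota})$.*

*(b) There are Mercer kernels $K_m$, independent of $\rho$ and of the sample, such that with $\lambda=m^{-2/(2+\iota)}$,*

$$\sup_{\rho\in\mathcal P(\mathscr H)}\mathbb E\left\|\pi(f^{K_m}_{\mathbf z,\lambda})-f_{\tau,\rho}\right\|^2_{\rho_X}=O\left(m^{-2/(2+\iota)}\right).\tag{9}$$

*(c) There is a rule that selects a Mercer kernel $K$ from $(\rho_X,\mathbf x)$ such that*

$$\sup_{\rho\in\mathcal P(\mathscr H)}\mathbb E\inf_{\lambda>0}\left\|\pi(f^{K}_{\mathbf z,\lambda})-f_{\tau,\rho}\right\|^2_{\rho_X}=O\left(m^{-2/(2+\iota)}\right).\tag{10}$$

*When they hold, so does (7) for some $a$. Moreover, every power index below $2/(2+\iota)$ is then attained by one kernel independent of $m$.*

The necessity of (a) comes from the following finite sample bound. It also allows the responses to be used for choosing among several kernels.

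**Theorem 4.** *There are $c>0$ and $N_0$, depending only on $\tau$, with the following property. Let $N,m,L$ be positive integers such that*

$$N\ge N_0,\qquad m\ge N^2,\qquad\log L\le cN,\qquad w_{32N}(\mathscr H)^2\ge(1+\log L)\frac Nm.\tag{11}$$

*If $L>1$, assume that $\mathscr H$ is convex and symmetric about $0$. Then there is a marginal $\mu$ such that, for any Mercer kernels $K_1,\dots,K_L$ selected from $(\mu,\mathbf x)$, some $f\in\mathscr H$ satisfies*

$$\min_{1\le l\le L}\ \inf_{\lambda>0}\left\|\pi(f^{K_l}_{\mathbf z,\lambda})-f\right\|_\mu^2\ge c\,\frac Nm\tag{12}$$

*with probability at least $1/5$ under $\rho_{\mu,f}$.*

*Remark 5.* The infimum in (12) is taken after both the sample and the target are known. Thus (12) covers cross-validation and every other rule for choosing $\lambda$. It also covers kernels built from the unlabeled inputs, and Gaussian kernels with a bandwidth selected from a grid. Since $\pi$ cannot increase the error, the bound holds without projection as well.

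Theorem 4 chooses its own marginal. The next result applies to a given distribution. Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$ and let $\kappa^2=\sup_xK(x,x)$. Let $(s_l,\varphi_l)$ be a complete orthonormal eigensystem of $S=L_K(L_K+2\lambda I)^{-1}$. Put

$$\Lambda(x)=\sum_ls_l^2\varphi_l(x)^2,\qquad D_1=\sum_ls_l,\qquad D_2=\sum_ls_l^2,\tag{13}$$

and define the errors at new inputs and at the sample inputs by

$$R_{\rm out}=\mathbb E\|f_{\mathbf z,\lambda}-f_{\tau,\rho}\|^2_{\rho_X},\qquad R_{\rm in}=\mathbb E\|f_{\mathbf z,\lambda}-f_{\tau,\rho}\|^2_{\mu_{\mathbf x}}.\tag{14}$$

**Theorem 6.** *Assume that $\rho(\cdot\mid x)$ has a density bounded by $B$ for almost every $x$. There are $c,C>0$, depending only on $\tau$ and $B$, such that for every Mercer kernel, every $\lambda>0$ and every $m$,*

$$R_{\rm out}+R_{\rm in}\ge c\left(\|(I-S)f_{\tau,\rho}\|^2_{\rho_X}+\int\min\left\{\frac{\Lambda(x)}m,1\right\}d\rho_X\right).\tag{15}$$

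*If in addition $D_2>0$ and $\lambda m\ge C\kappa^2D_1/D_2$, then*

$$R_{\rm out}\ge c\left(\|(I-S)f_{\tau,\rho}\|^2_{\rho_X}+\frac{D_2}m\right).\tag{16}$$

The right side of (16) is the familiar sum of squared bias and variance for kernel ridge regression.

**Corollary 7.** *There is $c=c(\tau)>0$ such that for every marginal $\mu$, Mercer kernel $K$ and $\lambda>0$, the errors under $\rho_{\mu,f}$ satisfy*

$$\sup_{f\in\mathscr H}(R_{\rm out}+R_{\rm in})\ge c\inf_{N\ge0}\left\{d_N(\mathscr H,\mu)^2+\frac Nm\right\}.\tag{17}$$

The following examples show the size of the gap.

*Example 8.* Let $X=[0,1]^n$, $1<u<2$, and let $s>n/u$ be an integer. Let $\mathscr H$ be a small closed ball about $0$ in the Sobolev space $W^{s,u}$. By [17], (7) holds with $\iota=n/s$. On the other hand,

$$w_N(\mathscr H)\asymp N^{-r},\qquad r=\frac sn-\frac1u+\frac12\in\left(\frac12,\frac sn\right).\tag{18}$$

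For the lower bound, $\mathscr H$ contains $2N$ disjointly supported bumps of height $\asymp N^{1/u-s/n}$. Under the uniform measure on their centers they are orthogonal with norms $\asymp N^{-r}$, and Lemma 13 applies.

For the upper bound, extension and the Sobolev embedding place $\mathscr H$ in a ball of the periodic space $H^{nr}$. After removing the $N$ lowest Fourier modes, the kernel of that space has diagonal $O(N^{1-2r})$. Under any marginal its $N$th eigenvalue is therefore $O(N^{-2r})$, so $w_{2N}=O(N^{-r})$.

Thus ERM has power index $2s/(2s+n)$, while the best index over all kernel schemes is exactly $2r/(2r+1)$. For $n=s=1$ and $u$ near $1$, these are $2/3$ and nearly $1/2$.

With $L$ candidate kernels and large $m$, Theorem 4 gives the lower bound

$$c\,m^{-2r/(2r+1)}(1+\log L)^{-1/(2r+1)}\qquad\text{if }1+\log L\le c\,m^{1/(2r+2)}.\tag{19}$$

To match ERM one therefore needs $\log L\gtrsim m^{(2/u-1)n/(2s+n)}$. As $u\to1$, this exponent approaches that of the entropy of the whole class at the accuracy of ERM.

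*Example 9.* Let $X=[0,1]$ and $0<\beta\le1$. Let $\mathscr H$ consist of the functions $\frac12(h-|x-t|)_+^\beta$ with $h,t\in[0,1]$. Its covering numbers are polynomial in $1/\varepsilon$, so ERM attains every power index below $1$. Taking $h=1/(2N)$ on a grid of spacing $h$ gives $w_N\gtrsim N^{-\beta-1/2}$. No kernel scheme in the sense of Theorem 3(c) has an index above $(2\beta+1)/(2\beta+2)$, which tends to $1/2$ as $\beta\to0$.

*Example 10.* In Theorem 6, suppose that the eigenvalues of $L_K$ are of order $l^{-2r}$ with $r>1/2$. Then $D_1\asymp D_2\asymp\lambda^{-1/(2r)}$ for $\lambda\le1$. For every target that is nonzero in $L^2_{\rho_X}$ and all $C/m\le\lambda\le1$, (16) gives

$$R_{\rm out}\gtrsim\lambda^2+\lambda^{-1/(2r)}/m\gtrsim m^{-4r/(4r+1)}.$$

Hence (3) saturates, however smooth the target is. For least squares this was proved in [18].

*Example 11.* Corollary 7 is false for the projected output. Building on Alman and Williams [19], Malykhin [20] proved that for some $\delta>0$ and all large $n$, the first $n$ Walsh functions lie within $n^{-\delta}$ in $L^1[0,1]$ of a space $V$ of dimension at most $n^{1-\delta}$.

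Let $n$ be a power of two, let $\mu$ be uniform on the set $X$ of $n$ dyadic cells, and average the elements of $V$ over the cells. Let $\mathscr H$ consist of the $n$ Walsh functions divided by $2$, and take $m=\lceil n^{1-\delta/2}\rceil$. Choose $\mathscr H_K=V$, with $\lambda$ so small that each approximant has penalty at most $n^{-\delta}$. The class $\pi(V)$ has pseudo-dimension at most $\dim V$. Uniform convergence and (5) bound both errors of $\pi(f_{\mathbf z,\lambda})$ by $O(n^{-\delta}+\sqrt{\dim V/m})=o(1)$.

In contrast, $d_N(\mathscr H,\mu)^2\ge(1-N/n)/4$. Every estimator linear in the responses has worst case error at least $(1-m/n)/4$.

## 3. Error Analysis

Both lower bounds start from the optimality conditions of (3). The upper bound rests on a minimax argument that constructs the kernel.

### 3.1. Error Decomposition

Put $K_x=K(x,\cdot)$ and

$$\xi_i=y_i-f_{\tau,\rho}(x_i),\qquad\sigma_i=\tau-\mathbf 1\{\xi_i<0\},\qquad\Delta=f_{\mathbf z,\lambda}-f_{\tau,\rho}.$$

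When the conditional laws have no atoms, $\sigma_i$ has mean $0$ and variance $\nu$ given $x_i$.

**Lemma 12.** *There are $\alpha_i=\sigma_i+e_i\in\partial L_\tau(y_i-f_{\mathbf z,\lambda}(x_i))$ such that*

$$f_{\mathbf z,\lambda}=\frac1{2\lambda m}\sum_{i=1}^m\alpha_iK_{x_i},\qquad|e_i|\le\mathbf 1\{|\xi_i|\le|\Delta(x_i)|\},\qquad e_i\Delta(x_i)\le0.\tag{20}$$

*Proof.* The identity says that $0$ is a subgradient of the objective in (3). Both $\alpha_i$ and $\sigma_i$ lie in $[\tau-1,\tau]$. If $|\xi_i|>|\Delta(x_i)|$, then $\xi_i$ and $\xi_i-\Delta(x_i)$ have the same strict sign, so $e_i=0$. The last inequality is the monotonicity of $\partial L_\tau$. □

We always take the admissible vector $\alpha$ of least Euclidean norm. This choice is measurable and commutes with permutations of the sample.

### 3.2. Selection of the Marginal and the Targets

We use the classical device of choosing vectors of maximal volume.

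**Lemma 13.** *Let $v_1,\dots,v_M$ be vectors in a Hilbert space, each at distance at least $\varepsilon>0$ from the span of the others. If $\dim V\le M/2$, then $\sum_i\operatorname{dist}(v_i,V)\ge M\varepsilon/2$. If $\dim V\le M/4$, then fewer than $M/2$ of these distances are below $\varepsilon/2$.*

*Proof.* Let $E$ be the span of the $v_i$ and let $v_i^*\in E$ be the dual basis, so that $\|v_i^*\|\le1/\varepsilon$. With $P$ denoting orthogonal projections,

$$\sum_i\langle v_i-P_Vv_i,v_i^*\rangle=M-\operatorname{tr}(P_EP_V)\ge M-\dim V.$$

This proves the first claim. If the second failed, the first would be violated by the subfamily with distances below $\varepsilon/2$. □

**Lemma 14.** *If $w=w_{4D}(\mathscr H)>0$, there are a uniform measure $\mu$ on $2D$ distinct points and functions $f_1,\dots,f_D\in\mathscr H$, each at $L^2_\mu$-distance at least $w/4$ from the span of the others.*

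*Proof.* Choose a finitely supported $\mu_0$ with $d_{4D}(\mathscr H,\mu_0)^2\ge w^2/2$. Consider the operators $0\preceq A\preceq I$ on $L^2_{\mu_0}$ with $\operatorname{tr}A\le2D$. The eigenvectors of $A$ with eigenvalue above $1/2$ span a space $V$ of dimension at most $4D$, and $\langle(I-A)f,f\rangle\ge\frac12\operatorname{dist}_{\mu_0}(f,V)^2$. Hence

$$\min_A\max_{f\in\mathscr H}\langle(I-A)f,f\rangle\ge w^2/4.$$

By the minimax theorem there is a probability measure $\Pi_0$ on $\mathscr H$ with $\int\operatorname{dist}_{\mu_0}(f,V)^2d\Pi_0\ge w^2/4$ whenever $\dim V\le2D$.

Define $v_x\in L^2_{\Pi_0}$ by $v_x(f)=f(x)$. For every $\mu$ and $k$,

$$\inf_{\dim V\le k}\int\operatorname{dist}_\mu(f,V)^2d\Pi_0=\inf_{\dim W\le k}\int\operatorname{dist}(v_x,W)^2d\mu,\tag{21}$$

because both sides equal the squared error of the best approximation of $(f,x)\mapsto f(x)$ by a function of rank at most $k$. So for every $W$ of dimension at most $2D$, some $x\in\operatorname{supp}\mu_0$ has $\operatorname{dist}(v_x,W)\ge w/2$.

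Choose $t_1,\dots,t_{2D}\in\operatorname{supp}\mu_0$ maximizing the volume spanned by the vectors $v_{t_j}$. This volume is positive. Each $v_{t_j}$ is at distance at least $w/2$ from the span of the others, since otherwise an exchange would increase the volume.

Let $\mu$ be uniform on these points. Lemma 13, the Cauchy–Schwarz inequality and (21) give $d_D(\mathscr H,\mu)\ge w/4$. Now choose $f_1,\dots,f_D\in\mathscr H$ of maximal volume in $L^2_\mu$ and repeat the exchange argument. □

**Proposition 15.** *Let $N\ge13(1+\log L)$ and $w=w_{32N}(\mathscr H)>0$. Assume that $L=1$ or that $\mathscr H$ is convex and symmetric. There are a uniform measure $\mu$ on $16N$ points and a probability measure $\Pi$ on $\mathscr H$ such that, whenever $\dim V\le N+1$,*

$$\Pi\left\{f:\operatorname{dist}_\mu(f,V)<\frac w{400\sqrt{1+\log L}}\right\}\le\frac1{2L}.\tag{22}$$

*Proof.* Apply Lemma 14 with $D=8N$. By Lemma 13, for any space of dimension at most $2N$, more than half of the $f_l$ are at distance at least $w/8$ from it. For $L=1$, take $\Pi$ uniform on the $f_l$.

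For $L>1$, let $j=\lceil8\log(4L)\rceil\le13(1+\log L)\le N$. Let $\Pi$ be the law of

$$f=\frac1j\sum_{l=1}^ja_lf_{I_l}\in\mathscr H,$$

where the $I_l$ are uniform on $\{1,\dots,D\}$, the $a_l$ are uniform on $[-1,1]$, and all are independent.

Call $l$ good if $f_{I_l}$ is at distance at least $w/8$ from $V+\operatorname{span}\{f_{I_1},\dots,f_{I_{l-1}}\}$. Given the earlier indices, this has probability at least $1/2$. By Hoeffding's inequality, the number $k$ of good indices is at least $j/4$, except with probability at most $e^{-j/8}$.

Condition on such indices and on the coefficients that are not good. The map from the $k$ good coefficients to $P_{V^\perp}f$ is affine and multiplies $k$-dimensional volume by at least $(w/8j)^k$. A $k$-dimensional ball of radius $t$ has volume at most $(t\sqrt{18/k})^k$. For $t=w/(100\sqrt j)$, the conditional probability that $\operatorname{dist}_\mu(f,V)\le t$ is therefore at most

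$$\left(\frac{4jt}w\sqrt{\frac{18}k}\right)^k\le e^{-k}\le e^{-j/4}.$$

Since $2e^{-j/8}\le1/(2L)$ and $100\sqrt{13}<400$, we obtain (22). □

### 3.3. Concentration Inequality and the Lower Bound

We recall Talagrand's inequality [21]. If independent variables each range over an interval of length $1$, and $F$ is a convex $\ell$-Lipschitz function of them, then

$$\mathbb P\{|F-\operatorname{med}F|\ge t\}\le4e^{-t^2/(4\ell^2)}.\tag{23}$$

*Proof of Theorem 4.* Take $\mu$ and $\Pi$ from Proposition 15. Let $t_1,\dots,t_M$ be the atoms of $\mu$, where $M=16N$, and put $k=m/M\ge N/16$. Draw $f$ from $\Pi$, independently of the inputs and the noise. We identify functions with their vectors of values at the atoms.

*Step 1: a linear inequality valid for all kernels.* Define

$$\bar\sigma_j=\frac1k\sum_{i:x_i=t_j}\sigma_i,\qquad\bar e_j=\frac1k\sum_{i:x_i=t_j}e_i,\qquad\mathbf K=\frac1M\big(K(t_j,t_l)\big)_{j,l},\qquad G=\frac{\mathbf K}{2\lambda}.$$

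Lemma 12 gives $f+\Delta=G(\bar\sigma+\bar e)$.

Let $n_j(u)=\#\{i:x_i=t_j,\ |\xi_i|\le u\}$ and $U_j=\sup_{u\ge0}(n_j(u)-8ku)$. These variables do not involve $K$ or $\lambda$. By (20), $|\bar e_j|\le8|\Delta(t_j)|+U_j/k$. Both $(G+I)^{-1}$ and $G(G+I)^{-1}$ are contractions. Therefore

$$\left\|(G+I)^{-1}(f-G\bar\sigma)\right\|_\mu=\left\|(G+I)^{-1}(G\bar e-\Delta)\right\|_\mu\le9\|\Delta\|_\mu+\frac{\|U\|_\mu}k.\tag{24}$$

The count $n_j(u)$ is binomial with mean at most $4ku$, so $\mathbb Ee^{n_j(l/k)}\le e^{7l}$ for integers $l\ge1$. Hence $\mathbb P\{n_j(l/k)\ge8l+t\}\le e^{-l-t}$. Summing over $l$ and using the monotonicity of $n_j$ gives $\mathbb P\{U_j>8+t\}\le e^{-t}$. Thus $\mathbb EU_j^2\le82$, and $\|U\|_\mu\le30$ with probability at least $9/10$.

*Step 2: elimination of $\lambda$.* Let $V$ be spanned by $N$ leading eigenvectors of $\mathbf K$, and let $\beta_N$ be the $N$th eigenvalue. If $\beta_N>0$, choose a subspace $W\subset V$ of dimension $N-1$ orthogonal to $(\mathbf K|_V)^{-1}P_Vf$. Otherwise choose any subspace $W\subset V$ of that dimension.

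If $2\lambda\le\beta_N$, then $G(G+I)^{-1}\succeq I/2$ on $V$. The left side of (24) is at least

$$\tfrac12\left\|P_V\bar\sigma-2\lambda(\mathbf K|_V)^{-1}P_Vf\right\|_\mu\ge\tfrac12\|P_W\bar\sigma\|_\mu.$$

If $2\lambda>\beta_N$, then $(G+I)^{-1}\succeq I/2$ on $V^\perp$, and the left side of (24) is at least $\frac12\|P_{V^\perp}(f-G\bar\sigma)\|_\mu$. In both cases,

$$9\|\Delta\|_\mu+\frac{\|U\|_\mu}k\ge\frac12\min\Big\{\|P_W\bar\sigma\|_\mu,\ \operatorname{dist}_\mu\big(f,V+\mathbb R\,\mathbf K\bar\sigma\big)\Big\}.\tag{25}$$

The right side does not depend on $\lambda$.

*Step 3: the two terms in (25).* For each of the $L$ kernels, the space $V+\mathbb R\,\mathbf K\bar\sigma$ is independent of $f$. By (11) and (22), with probability at least $1/2$, all $L$ distances in (25) are at least $\sqrt{N/m}/400$.

Every atom occurs between $k/2$ and $2k$ times in $\mathbf x$ with probability at least $1-2Me^{-k/8}$. This exceeds $9/10$ when $N_0$ is large. Condition on such an $\mathbf x$ and on $f$, which fixes $W$. The function $F(\sigma)=\|P_W\bar\sigma\|_\mu$ is convex and $\sqrt{2/m}$-Lipschitz, and

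$$\mathbb EF^2\ge\frac{\nu(N-1)}{2m}.$$

By (23), its median differs from $(\mathbb EF^2)^{1/2}$ by $O(m^{-1/2})$. For large $N_0$, a second use of (23) gives

$$\mathbb P\left\{F<\tfrac12\sqrt{\nu N/m}\right\}\le4e^{-\nu N/200}.$$

For small $c$ and large $N_0$, the sum of these probabilities over the $L$ kernels is at most $1/10$.

All the favorable events hold together with probability at least $1-\frac12-\frac3{10}=\frac15$. Since $m\ge N^2$, we have $30/k\le480N^{-1/2}\sqrt{N/m}$. For large $N_0$, (25) then gives $\|\Delta\|_\mu^2\ge c'N/m$ for all $L$ kernels and all $\lambda$, with $c'=c'(\tau)>0$.

*Step 4: the projection.* If $\pi$ changes the value at some atom, the error at that atom is at least $1/2$. Hence

$$\|\pi(f_{\mathbf z,\lambda})-f\|^2_\mu\ge\min\left\{\|\Delta\|^2_\mu,\frac1{64N}\right\}\ge\min\left\{c',\frac1{64}\right\}\frac Nm.$$

Averaging over $\Pi$ yields a fixed $f$ for which (12) has probability at least $1/5$. □

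*Remark 16.* Theorem 4 remains true if $L_\tau$ in (3) is replaced by any convex Lipschitz loss $\ell$ with $\operatorname{Var}\ell'(\xi)>0$. The constants then depend on $\ell$ too. Rescale $\ell$ so that its subgradients lie in an interval of length $1$. Set $\sigma_i=\ell'(\xi_i)$, replace $\nu$ by its variance, and take

$$n_j(u)=\sum_{i:x_i=t_j}\big(\ell'_+(\xi_i+u)-\ell'_-(\xi_i-u)\big).$$

This is a sum of independent $[0,1]$-valued variables with total mean at most $4ku$. The proof never uses $\mathbb E\sigma_i=0$, so it applies unchanged. This covers Huber's loss, and the $\epsilon$-insensitive loss for small $\epsilon$.

### 3.4. Construction of the Kernel

In this subsection and the next, $r>1/2$ and $0<\gamma<2r-1$. Constants may depend on $r,\gamma,b,s_0$ and on the constants in the hypotheses, but not on $N$, $m$, $\lambda$ or the distribution.

A bound on $w_N$ provides different subspaces for different marginals, whereas we need one penalty for all of them. The main observation is that the effective dimension is convex in the penalty and concave in the marginal. Concavity in the marginal is familiar from optimal design [22].

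Let $E$ be the linear span of $\mathscr H$. Let $\mathcal Q$ be the set of nonnegative quadratic forms on $E$ that are at most $1$ on $\mathscr H$. It is convex, and by Tychonoff's theorem it is compact under pointwise convergence. For a nonnegative quadratic form $Q$ and a finitely supported $\mu$, define

$$\mathcal D(Q,\mu)=\int\sup_{f\in E}\left\{2f(x)-\|f\|^2_\mu-Q(f)\right\}d\mu(x).\tag{26}$$

This quantity is finite. As a function of $Q$ it is nonincreasing, convex and lower semicontinuous.

To see its concavity in $\mu$, restrict $E$ to a finite set containing the supports under consideration. Let $Q_0$ be the quotient form on the restricted space $E_0$. In a basis of $E_0$, the Gram matrix $M_\mu$ is linear in $\mu$. If $Q_0$ is positive definite, then

$$\mathcal D(Q,\mu)=\operatorname{tr}\left(M_\mu(M_\mu+Q_0)^{-1}\right)=\dim E_0-\operatorname{tr}\left(Q_0(M_\mu+Q_0)^{-1}\right).$$

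This is concave in $\mu$ because matrix inversion is convex. The general case follows by replacing $Q_0$ with $Q_0+\epsilon I$ and letting $\epsilon\downarrow0$ in (26). Taking the finite set to be $\operatorname{supp}\mu$ also gives

$$\mathcal D(Q,\mu)=\sum_i\frac1{1+q_i},\tag{27}$$

where $q_1\le q_2\le\cdots$ are the eigenvalues of $Q_0$ relative to $\|\cdot\|_\mu^2$.

**Lemma 17.** *Suppose that $w_N(\mathscr H)=O(N^{-r})$. For every $\lambda>0$ there is $Q_\lambda\in\mathcal Q$ such that $\mathcal D(\lambda Q_\lambda,\mu)\le C\lambda^{-1/(2r)}$ for all finitely supported $\mu$.*

*Proof.* Ky Fan's theorem [23] permits interchanging a minimum over a compact convex set with a supremum over a convex set, provided the function is convex and lower semicontinuous in the first variable and concave in the second. It is therefore enough to find a suitable $Q$ for each fixed $\mu$.

For $j\ge0$, choose $V_j\subset L^2_\mu$ with $\dim V_j<2^j$ and $\operatorname{dist}_\mu(f,V_j)\le A2^{-rj}$ on $\mathscr H$. Here $A$ does not depend on $\mu$. Let $J$ be the least nonnegative integer with $2^J\ge\lambda^{-1/(2r)}$. Put

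$$Q(f)=c_0\sum_{j\ge J}2^{2rj-\gamma(j-J)}\operatorname{dist}_\mu(f,V_j)^2,\qquad c_0=\frac{1-2^{-\gamma}}{A^2}.$$

Then $Q\in\mathcal Q$. By the Courant–Fischer theorem, $q_i\ge c_02^{2rj-\gamma(j-J)}$ for $i\ge2^j$ and $j\ge J$. Since $\gamma<2r-1$, (27) gives

$$\mathcal D(\lambda Q,\mu)\le2^J-1+\frac1{c_0\lambda}\sum_{j\ge J}2^{(1-2r)j+\gamma(j-J)}\le C\lambda^{-1/(2r)}.\qquad\square$$

**Proposition 18.** *Suppose that the empirical widths of $\mathscr H$ satisfy the hypothesis of Lemma 17. For each $N=2^J$, $J\ge0$, there is a Mercer kernel $K$ whose unit ball contains $\mathscr H$, and whose eigenvalues on $L^2_\mu$, in decreasing order, satisfy*

$$\beta_i(\mu)\le Ci^{-2r}\max\{i/N,N/i\}^\gamma\tag{28}$$

*for every finitely supported $\mu$.*

*Proof.* Choose $\lambda_*$ so large that the bound in Lemma 17 is at most $1/2$. Applying that bound to point masses gives $f(x)^2\le\lambda_*Q_{\lambda_*}(f)$ for all $f\in E$ and $x\in X$. With $\lambda_j=2^{-2rj}$, define

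$$Q=c_1\Big(Q_{\lambda_*}+\sum_{j\ge0}2^{-\gamma|j-J|}Q_{\lambda_j}\Big),$$

where $c_1=c_1(\gamma)>0$ is small enough that $Q\in\mathcal Q$.

Evaluations are uniformly bounded on the inner product space $(E,Q)$. Let $\Phi(x)$ represent evaluation at $x$ in the completion, and set $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Then $K(x,x)\le\lambda_*/c_1$, and $\|f\|^2_K\le Q(f)\le1$ on $\mathscr H$.

In $L^2_\mu$, the unit balls of $(E,Q)$ and of $\mathscr H_K$ have the same closure. So the nonzero $\beta_i(\mu)$ are the numbers $1/q_i$. For $\lambda'=2^{\gamma|j-J|}\lambda_j/c_1$ we obtain

$$\sum_i\frac{\beta_i(\mu)}{\beta_i(\mu)+\lambda'}=\mathcal D(\lambda'Q,\mu)\le\mathcal D(\lambda_jQ_{\lambda_j},\mu)\le C2^j.$$

At most $2C2^j$ eigenvalues exceed $\lambda'$. Together with $\beta_1(\mu)\le\lambda_*/c_1$, this proves (28).

It remains to show that $K$ is continuous. If $\Phi(X)$ were not totally bounded, there would be $\epsilon>0$ and a sequence $\Phi(x_1),\Phi(x_2),\dots$, each at distance at least $\epsilon$ from the span of its predecessors. For the uniform measure on the first $M$ points, the Gram determinant gives $\prod_{i\le M}\beta_i\ge(\epsilon^2/M)^M$. By (28), the same product is at most $(C'N^\gamma M^{-(2r-\gamma)})^M$. This is impossible for large $M$.

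So $\Phi$ has relatively compact range. It is weakly continuous, because it is bounded and $E\subset C(X)$. Hence it is continuous in norm. □

### 3.5. Bounding the Total Error

We now apply the standard localization method [24]. Let $B_K$ be the unit ball of $\mathscr H_K$ and put $\zeta=1/(r-\gamma/2)<2$.

**Proposition 19.** *If a Mercer kernel satisfies (28), then*

$$\log\mathcal N_2(B_K,\varepsilon)\le CN\left(1+(N^{-r}/\varepsilon)^\zeta\right),\qquad\forall\varepsilon>0.\tag{29}$$

*If moreover $\mathscr H\subset B_K$, $N\le m^{1/(2r+1)}<2N$ and $\lambda=m^{-2r/(2r+1)}$, then $\mathbb E\|\pi(f_{\mathbf z,\lambda})-f_{\tau,\rho}\|^2_{\rho_X}\le C\lambda$ for all $\rho\in\mathcal P(\mathscr H)$.*

*Proof.* By monotonicity, it suffices to prove (29) for $\varepsilon\le N^{-r}$. In $L^2_\mu$ the ball is an ellipsoid with semiaxes $\sqrt{\beta_i}$. Let $n=C'N(N^{-r}/\varepsilon)^\zeta$ with $C'$ large. By (28), $\sqrt{\beta_i}\le\varepsilon/2$ for $i>n$, and $\sqrt{\beta_i}\le(\varepsilon/2)(n/i)^{2r}$ for $i\le n$. A volume comparison in the first $\lfloor n\rfloor$ coordinates gives an $\varepsilon$-net of size at most $\prod_{i\le n}3(n/i)^{2r}\le(3e^{2r})^n$. This proves (29).

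For $f\in\mathscr H_K$, let

$$g_f(x,y)=L_\tau(y-\pi(f)(x))-L_\tau(y-f_{\tau,\rho}(x)),\qquad\mathcal A(f)=\mathbb Eg_f+\lambda\|f\|^2_K.$$

Write $\mathbb E_{\mathbf z}$ for the sample mean. Projection does not increase the loss, so comparing $f_{\mathbf z,\lambda}$ with $f_{\tau,\rho}\in B_K$ in (3) gives

$$\mathcal A(f_{\mathbf z,\lambda})\le\lambda+(\mathbb E-\mathbb E_{\mathbf z})g_{f_{\mathbf z,\lambda}}.\tag{30}$$

For $t\ge\lambda$, let $\mathscr F_t=\{g_f:\mathcal A(f)\le t\}$. This class contains $0$. Its members satisfy $|g|\le2$ and, by (5), $\mathbb Eg^2\le Ct$. Since $\|f\|_K\le\sqrt{t/\lambda}$ and $N^{-2r}\le4^r\lambda$, (29) gives

$$\log\mathcal N_2(\mathscr F_t,\varepsilon)\le CN\left(1+(\sqrt t/\varepsilon)^\zeta\right).$$

Let $\mathfrak R$ be the expected Rademacher average of $\mathscr F_t$ and let $\hat v=\sup_{g\in\mathscr F_t}\mathbb E_{\mathbf z}g^2$. Dudley's entropy integral gives the first of the following bounds, and symmetrization with contraction gives the second:

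$$\mathfrak R\le C\sqrt{N/m}\left(\sqrt{\mathbb E\hat v}+\sqrt t\right),\qquad\mathbb E\hat v\le Ct+16\mathfrak R.$$

As $N/m\le\lambda\le t$, it follows that $\mathfrak R\le C\sqrt{\lambda t}$.

Let $Z_t=\sup_{g\in\mathscr F_t}(\mathbb E-\mathbb E_{\mathbf z})g$. Talagrand's inequality for empirical processes [24, Theorem 2.1] states that, with probability at least $1-e^{-u}$,

$$Z_t\le C\left(\mathfrak R+\sqrt{tu/m}+u/m\right).$$

Hence there is $C_0\ge4$ such that $\mathbb P\{Z_t\ge t/4\}\le e^{-cmt}$ for $t\ge C_0\lambda$. For such $t$, (30) shows that $t/2<\mathcal A(f_{\mathbf z,\lambda})\le t$ forces $Z_t\ge t/4$. Summing over $t=2^lC_0\lambda$ and using $m\lambda\ge1$ gives $\mathbb E\mathcal A(f_{\mathbf z,\lambda})\le C\lambda$. Now apply (5). □

*Proof of Theorem 3.* Put $r=1/\iota$. Propositions 18 and 19 show that (a) implies (b). Clearly (b) implies (c).

Assume (c). For a small $\theta>0$ and large $N$, take $m=\lceil\theta N^{2r+1}\rceil$. Then $m\ge N^2$ because $r>1/2$. The error in (10) is at most $C(2\theta)^{1/(2r+1)}N/m$. We fix $\theta$ so that this is less than $cN/(5m)$, with $c$ as in Theorem 4. That theorem, with $L=1$, then forces

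$$w_{32N}(\mathscr H)^2<N/m\le\theta^{-1}N^{-2r}.$$

Since the widths are nonincreasing, (a) follows.

To obtain (7) for $\varepsilon<1/2$, use (29) with the least power of two $N$ such that $N^{-r}\le\varepsilon$. For larger $\varepsilon$ one ball suffices. This implication is also an instance of Carl's inequality [16].

Finally, the kernel of Proposition 18 with $N=1$ has $\beta_i(\mu)\le Ci^{-2r'}$, where $r'=r-\gamma/2$. It satisfies (28) for every $N$, with $r'$ in place of $r$ and any exponent in $(0,2r'-1)$ in place of $\gamma$. Proposition 19 gives it the power index $2r'/(2r'+1)$, and $\gamma$ can be arbitrarily small. □

### 3.6. Lower Bound for a Given Distribution

For a general marginal we cannot average over repeated inputs. We use instead the dependence of a fitted value on its own response. The same property underlies the degrees of freedom formula in [3].

Assume the hypothesis of Theorem 6, and note that $B\ge1/2$. Let $\mathbb E_1$ and $\mathbb P_1$ integrate over $y_1$ only. For $\alpha\in[\tau-1,\tau]$, define

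$$f^\alpha=\arg\min_{f\in\mathscr H_K}\Big\{\frac1m\sum_{i\ge2}L_\tau(y_i-f(x_i))-\frac\alpha mf(x_1)+\lambda\|f\|^2_K\Big\}.$$

These functions do not depend on $y_1$, and $f^0$ does not depend on $x_1$ either. Lemma 12 gives $f_{\mathbf z,\lambda}=f^{\alpha_1}$. Strong convexity gives

$$2\lambda m\|f^\alpha-f^{\alpha'}\|^2_K\le(\alpha-\alpha')\big(f^\alpha(x_1)-f^{\alpha'}(x_1)\big).\tag{31}$$

**Lemma 20.** *Let $C_1=8B^2/\nu^3$ and $d=f_{\mathbf z,\lambda}(x_1)-f^0(x_1)$. There is a random variable $\theta$, not depending on $y_1$, such that*

$$\mathbb P_1\{e_1\ne0\}\le\theta,\qquad\min\{|d|,1\}\le2\theta,\qquad\mathbb E\theta^2\le C_1R_{\rm in}.\tag{32}$$

*Proof.* By (31), $f^\alpha(x_1)$ is nondecreasing in $\alpha$. Put

$$a_-=f^{\tau-1}(x_1)-f_{\tau,\rho}(x_1),\qquad a_+=f^\tau(x_1)-f_{\tau,\rho}(x_1).$$

Then $\Delta(x_1)\in[a_-,a_+]$. If $\xi_1>\Delta(x_1)$, then $\alpha_1=\tau$ and $\Delta(x_1)=a_+$. If $\xi_1<\Delta(x_1)$, then $\Delta(x_1)=a_-$. So $\Delta(x_1)$ is the point of $[a_-,a_+]$ nearest to $\xi_1$.

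Let $\omega=\max\{a_+,-a_-\}$ and $\theta=\min\{2B\omega,1\}$. Since $|\Delta(x_1)|\le\omega$ and $|d|\le2\omega$, the first two bounds follow from (20) and $B\ge1/2$.

Suppose that $\omega=a_+$; the other case is symmetric. The event $\xi_1\ge\nu/(2B)$ has conditional probability at least $1-\tau-\nu/2\ge\nu/2$. On it, $\Delta(x_1)\ge\min\{\omega,\nu/(2B)\}\ge\nu\theta/(2B)$. Hence $\theta^2\le C_1\mathbb E_1\Delta(x_1)^2$. Finally, $\mathbb E\Delta(x_1)^2=R_{\rm in}$ by exchangeability. □

*Proof of Theorem 6.* Put $T=L_K/(2\lambda)$, so that $S=T(T+I)^{-1}$. Write $R=R_{\rm out}+R_{\rm in}$. Unmarked norms are those of $L^2_{\rho_X}$.

*Step 1: the bias.* Let $\bar f=\mathbb Ef_{\mathbf z,\lambda}$, $\bar\Delta=\bar f-f_{\tau,\rho}$ and $\bar e(x)=\mathbb E[e_1\mid x_1=x]$. Then $\|\bar\Delta\|^2\le R_{\rm out}$, and $\|\bar e\|^2\le C_1R_{\rm in}$ by (32). Taking expectations in (20) gives $f_{\tau,\rho}+\bar\Delta=T\bar e$. Therefore

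$$\|(I-S)f_{\tau,\rho}\|=\|S\bar e-(I-S)\bar\Delta\|\le\sqrt{C_1R_{\rm in}}+\sqrt{R_{\rm out}}.\tag{33}$$

*Step 2: the variance.* The random variables $Z_l=(m\nu)^{-1/2}\sum_i\sigma_i\varphi_l(x_i)$ are centered and orthonormal. By Bessel's inequality, the functions $u_l=\mathbb E[Z_lf_{\mathbf z,\lambda}]=\mathbb E[Z_l\Delta]$ satisfy $\sum_l\|u_l\|^2\le R_{\rm out}$.

Let $Z_l'$ be $Z_l$ with its first summand removed, and define

$$h(x)=\nu^{-1}\mathbb E[\sigma_1e_1\mid x_1=x],\qquad v_l(x)=\mathbb E[Z_l'\,\mathbb E_1e_1\mid x_1=x].$$

By (32), $\|h\|^2\le C_1R_{\rm in}/\nu^2$. The $Z_l'$ are orthogonal, have norm at most $1$, and are independent of $x_1$. Bessel's inequality, applied conditionally on $x_1$, gives

$$\sum_l\|v_l\|^2\le\mathbb E(\mathbb E_1e_1)^2\le C_1R_{\rm in}.$$

Multiply (20) by $Z_l$ and take expectations. By exchangeability,

$$u_l=T\left(\sqrt{\nu/m}\,(1+h)\varphi_l+v_l\right).$$

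Applying $(T+I)^{-1}$ yields $\sqrt{\nu/m}\,S((1+h)\varphi_l)=(I-S)u_l-Sv_l$. We sum the squ norms squared over $l$. An operator and its adjoint have the same Hilbert–Schmidt norm, so

$$\frac\nu m\int(1+h)^2\Lambda\,d\rho_X\le2R_{\rm out}+2C_1R_{\rm in}.\tag{34}$$

Since $\min\{\Lambda/m,1\}\le2(1+h)^2\Lambda/m+2h^2$, the bounds (33) and (34) prove (15).

*Step 3: removal of $R_{\rm in}$.* Let $\eta=\kappa^2/(2\lambda m)$. Because $D_1\ge D_2$, the additional hypothesis ensures $\eta\le1$. Mercer's expansion gives $\Lambda\le\kappa^2/(2\lambda)\le m$, so (15) implies $D_2/m\le CR$.

By (31), $\alpha_1d\ge0$ and $\|f_{\mathbf z,\lambda}-f^0\|^2_\infty\le\eta|d|$. In particular $|d|\le1$. Since $f^0$ is independent of $x_1$, the triangle inequality gives $\sqrt{R_{\rm in}}\le\sqrt{R_{\rm out}}+2\sqrt{\eta\mathbb E|d|}$. Hence

$$R\le3R_{\rm out}+8\eta\,\mathbb E|d|.\tag{35}$$

Let $g=f_{\mathbf z,\lambda}-\bar f$ and $\Omega=\mathbb E[\sigma_1d]=\mathbb E[\sigma_1g(x_1)]$. When $e_1=0$ we have $\sigma_1d\ge\nu|d|$. When $e_1\ne0$ we have $\nu|d|-\sigma_1d\le4\theta$. So (32) gives

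$$\nu\,\mathbb E|d|\le\Omega+4C_1R_{\rm in}.\tag{36}$$

Next, (20) and $e_1\Delta(x_1)\le0$ give

$$2\lambda\mathbb E\|g\|^2_K=\mathbb E[\alpha_1g(x_1)]\le\Omega-\langle\bar e,\bar\Delta\rangle\le\Omega+\sqrt{C_1}R.$$

Also $\Omega=\mathbb E\langle\Xi,g\rangle_K$ for $\Xi=m^{-1}\sum_i\sigma_iK_{x_i}$, and $\mathbb E\|(L_K+2\lambda I)^{-1/2}\Xi\|^2_K=\nu D_1/m$. The Cauchy–Schwarz inequality now yields

$$2\Omega\le\frac{D_1}m+\mathbb E\|g\|^2+2\lambda\mathbb E\|g\|^2_K\le\frac{D_1}m+\Omega+(1+\sqrt{C_1})R.$$

Thus $\Omega\le C(D_1/D_2)R$. By (35) and (36),

$$R\le3R_{\rm out}+C\eta(D_1/D_2)R.$$

If the constant in the hypothesis is large enough, then $R\le6R_{\rm out}$, and (16) follows from (15). □

*Proof of Corollary 7.* Let $R_*$ be the left side of (17). The operator $S$ is the same for all the laws $\rho_{\mu,f}$, whose conditional densities are bounded by $2$. Let $P$ be multiplication by $\mathbf 1\{\Lambda\le m\}$. By (15),

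$$\mu\{\Lambda>m\}\le CR_*,\qquad\|PSP\|^2_{\rm HS}\le CmR_*.$$

For every $f\in\mathscr H$, (15) and $\|f\|_\infty\le1/2$ also give

$$\|f-PSPf\|_\mu\le\|f-Sf\|_\mu+2\|f-Pf\|_\mu\le C\sqrt{R_*}.$$

Let $V$ be spanned by the eigenvectors of $PSP$ with eigenvalue above $1/2$. Then $\dim V\le4CmR_*$, and $\operatorname{dist}_\mu(f,V)\le2C\sqrt{R_*}$ on $\mathscr H$. □

## 4. Further Discussions

The two schemes are essentially different, as suggested in [1], but the cause is the Hilbert space structure of the penalty. Whenever the widths decay fast enough, the projected kernel scheme attains (8), despite its approximation error and its lack of a uniform bound. When they do not, no kernel selected from the inputs and no tuning of $\lambda$ can compensate. Theorem 3 and Proposition 18 also show that a class learnable by kernel schemes with power index above $1/2$ lies in a ball of a single reproducing kernel Hilbert space. Such embeddings are studied in [25].

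Three questions remain open here. First, the marginal in Theorem 4 is discrete, which is admissible in the distribution-free setting of [1]. For a prescribed marginal such as Lebesgue measure, Theorem 6 controls $R_{\rm out}$ alone only when $\lambda$ is not too small. It does not exclude a scheme that overfits at the sample inputs and still predicts unusually well at new ones.

Second, the characterization stops at the power index $1/2$, which is also the boundary $\iota=2$ in [1]. Example 11 suggests that below this index the projected scheme is connected with matrix rigidity.

Third, the equivalence has been proved for quantiles of type $q=2$ with $p=\infty$. It would be interesting to find the widths that correspond to the other noise exponents.
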